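# Union-Bound-Free Best-Move Identification in Game Trees with Unknown Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to find the best first move in a minimax tree whose $K$ leaves can only be sampled. The difficulty of an instance is usually measured by $H$, the sum of the inverse squared gaps of the leaves. The known gap-dependent guarantees at confidence $1-\delta$ contain the term $H\ln(K/\delta)$, because they make the confidence intervals of all leaves valid at once. Kaufmann and Koolen (2017) left open whether this union bound is needed. We show that it is not. Our policy, Audited Elimination, uses $O(H(\ln(1/\delta)+\ln\ln H))$ samples on every tree, of any shape and depth, without knowing the gaps. As a function of $H$ and $\delta$, this is optimal already for trees of depth one. The policy lets many leaf estimates be wrong, and re-examines a small set of them chosen from the players' current optimal strategies.

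## 1. Introduction

Monte Carlo tree search chooses a move in a game by sampling noisy evaluations of positions. In its basic statistical model, a minimax tree with $K$ leaves is known, and each leaf returns samples with an unknown mean. The learner samples leaves one at a time and then recommends a move at the root. The move must be $\epsilon$-optimal with probability at least $1-\delta$.

A tree of depth one is a multi-armed bandit. The early gap-dependent bounds for bandits contained a term $H\ln(K/\delta)$. Karnin et al. (2013) and Jamieson et al. (2014) removed the $\ln K$, leaving only an iterated logarithm of the gaps.

For general trees, the gap-dependent bounds of Teraoka et al. (2014), Huang et al. (2017) and Kaufmann and Koolen (2017) all retain $H\ln K$. The last authors remark that their union bound over leaves "may be an artifact of our current analysis". The term matters more for trees than for bandits, since $\ln K$ typically grows linearly with the search depth.

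There are two obstacles. First, errors spread in both directions. One overestimated child corrupts a Max node, and one underestimated child corrupts a Min node. Second, a gap-dependent policy must abandon whole subtrees early. Without a union bound, many subtrees will be abandoned wrongly, and these mistakes can change the value of the root.

We overcome both obstacles and prove the bound
$$O\big(H(\ln(1/\delta)+\ln\ln H)\big)$$
in expectation and with probability $1-\delta$. The policy uses cheap estimates by default and pays for an accurate check, called an audit, on a few of them. We choose the audits so that a value can be wrong only if one of polylogarithmically many specific estimates is faulty, however many others are.

Section 2 reviews earlier work, and Section 3 gives three examples. Section 4 formulates the problem. Section 5 presents the policy and the main theorem, and Section 6 treats value estimation. Section 7 returns to the examples, and Section 8 discusses limitations. The lemmas are proved in the Appendix.

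## 2. Related Work

For bandits, Even-Dar et al. (2006) introduced the standard elimination methods, and Mannor and Tsitsiklis (2004) proved lower bounds of order $H\ln(1/\delta)$. A theorem of Farrell (1964) implies that two arms with an unknown gap need order $H\ln\ln H$ samples along a sequence of instances; see Jamieson et al. (2014). So neither term of our bound can be improved as a function of $H$ and $\delta$. For Gaussian arms, Chen and Li (2015) also construct instances that need order $H\ln\ln K$ samples.

Teraoka et al. (2014) introduced the tree model and an elimination policy for it. The naive method in Section 5.1 is a variant of theirs. Garivier et al. (2016) treated depth two. Kaufmann and Koolen (2017) and Huang et al. (2017) gave confidence-interval policies for every depth. Their bounds are $H\ln(K/\delta)$ plus iterated logarithms, and they are the best bounds in terms of $H$ that we know of.

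Recent papers consider thresholding (Nameki et al. 2026), fixed budgets (Li et al. 2026), two evaluation oracles (Chen and Chen 2026) and quantum sampling (Hu et al. 2026). We use the original model, with one classical sampling oracle.

Noisy evaluation of Boolean functions is related, but there the gap is known and common to all inputs (Feige et al. 1994, Kenyon and King 1994, Newman 2009). We take from that literature the idea of checking a certificate more carefully than the rest of the input. The weights of Lemma 2 are also known. They appear in the formula-size bounds of Laplante et al. (2006) and as balanced strategies in extensive-form games (Bai et al. 2022, Fiegel et al. 2023). Heavy paths are due to Sleator and Tarjan (1983). Our contribution is the audit scheme, which combines these tools with pruning at unknown scales.

## 3. Some Motivating Examples

### 3.1 Move selection from playouts

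A program expands $d$ plies of a game with $b$ moves per position and evaluates the $b^d$ final positions by random playouts. Most lines contain a clear mistake and deserve few playouts.

### 3.2 Robust selection

A planner must choose the design with the best worst-case performance over a set of scenarios. Each pair of a design and a scenario is evaluated by simulation. This gives a wide tree of depth two.

### 3.3 Stopping games

Two parties take turns deciding whether to end a contract, and the payoff of each termination date must be simulated. The tree is a path with one leaf attached at each date, so its depth is linear in $K$.

## 4. Problem Formulation

We are given a rooted tree with $K$ leaves. Each internal node is labelled Max or Min. The root $r$ is a Max node with at least two children, called *moves*. Leaf $i$ returns independent samples from a distribution on $[0,1]$ with mean $\mu_i$.

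For a vector $x$ of leaf values, $x_v$ denotes the minimax value of node $v$. Put $V=\mu_r$. Fix $\epsilon\in[0,1]$ and $\delta\in(0,1/2]$. A move $c$ is *$\epsilon$-optimal* if $\mu_c\ge V-\epsilon$.

Let $\Delta_*$ be the difference between the two largest move values, and assume $\max\{\epsilon,\Delta_*\}>0$. Define
$$\Delta_i=\max\Big\{\epsilon,\ \Delta_*,\ \max_{v\text{ on the path from }r\text{ to }i}|\mu_v-V|\Big\},\qquad H=\sum_i\Delta_i^{-2}\ge K.$$
Kaufmann and Koolen use differences between consecutive nodes of this path, and Huang et al. use differences between any two of its nodes. Our $H$ is at most four times the sum obtained in either way.

We contract nodes with one child, and replace each node with more than two children by a balanced binary tree of nodes with the same label. The gaps keep their original meaning. The tree is now binary, and the moves have depth at most $\lceil\log_2K\rceil$. We put
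$$\lambda=\lceil\log_2K\rceil+6.$$
In intersections, a node or tree stands for its set of leaves.

A *Max strategy* chooses a child at every Max node. We identify it with the set $S$ of leaves that remain reachable. A *Min strategy* $T$ is defined likewise. Any $S$ and $T$ share exactly one leaf. In a minimax tree $F$, the strategy $S$ is *optimal for $x$* if $x_i\ge x_F$ on $S$, and $T$ is optimal if $x_i\le x_F$ on $T$.

**Table 1.** Main notation

| Symbol | Meaning |
|---|---|
| $\rho_s,\ w_s$ | accuracy of round $s$, and $w_s=\rho_s^{-2}$ |
| $y,\ z$ | current table and fully audited table of estimates |
| $I_s,\ x^s$ | window and leaf values in round $s$ |
| $A_s$ | leaves alive in round $s$ |
| $B_s$ | leaves that receive a cheap estimate in round $s$ |
| $O_s$ | leaves whose round-$s$ entry has been read |
| $\mathrm{clip}(\xi,I)$ | the point of the interval $I$ nearest to $\xi$ |

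## 5. Audited Elimination Policy

### 5.1 Naive method

Fix a guess $N\ge K$ for $H$, and let $\rho_s=2^{-s}\sqrt{K/N}$. An *entry* is a pair $(i,s)$ of a leaf and a round $1\le s\le\lambda$. Its *weight* is $w_s=\rho_s^{-2}$. A *table* $y$ assigns a number to every entry.

The *run* on $y$ starts with $I_1=\mathbb R$ and $x^1_i=y_{i,1}$, and continues by
$$I_{s+1}=I_s\cap[x^s_r-8\rho_s,\ x^s_r+8\rho_s],\qquad
x_i^{s+1}=\begin{cases}\mathrm{clip}(y_{i,s+1},I_{s+1})&\text{if }x_i^s\in I_{s+1},\\ x_i^s&\text{otherwise.}\end{cases}$$
We use the following fact repeatedly.

**Persistence.** Let $F$ be any minimax tree on some of the leaves, and let $t\ge s$. If $x^s_F\in I_{s+1}$, then $x_F^t\in I_{s+1}$. Otherwise $x^t_F=x_F^s$, and strategies optimal for $x^s$ are optimal for $x^t$.

To see this, let $\varphi(\xi)=\xi-\mathrm{clip}(\xi,I_{s+1})$. This map is nondecreasing, so it commutes with min and max. It vanishes exactly on $I_{s+1}$ and is injective elsewhere. Finally, $\varphi(x^t_i)=\varphi(x^s_i)$ for every leaf. In particular, $x_r^s\in I_{s+1}$ for every $s$, so no window is empty.

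All nodes are *alive* in round 1. A node is alive in round $s+1$ if it and all its ancestors have $x^s$-values in $I_{s+1}$. By persistence, the alive set only shrinks. Also, a dead child of an alive node keeps the value it had in its last alive round. Hence the windows, the alive nodes, and the values of alive nodes and their children can be computed from the entries $(i,s)$ with $i\in A_s$ alone.

The run *stops* after round $s$ if only one move is alive in round $s+1$, or if $10\rho_s\le\epsilon$. It then recommends the leftmost move alive in round $s+1$. For the analysis, we continue the recursion through round $\lambda$ even after a stop.

**Lemma 1.** *Suppose $|z_{i,s}-\mu_i|\le\rho_s$ for all entries. Then the run on $z$ has $|x^s_r-V|\le\rho_s$ for all $s$, and any recommendation it makes is $\epsilon$-optimal. If $N\ge H$, it stops after a round $\sigma\le\lambda$, and $\sum_{s\le\sigma}w_s|A_s|\le538N$.*

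*Proof:* See Appendix.

Making all entries accurate costs order $w_s\ln(K/\delta)$ samples per entry read. This gives the familiar $H\ln(K/\delta)$. Our policy reaches the same recommendation while making few entries accurate.

### 5.2 Weights, views and certificates

**Lemma 2.** *Let $B$ be a nonempty set of leaves of a minimax tree $F$. There are positive numbers $a_i,b_i$, for $i\in B$, such that all strategies $S$ and $T$ satisfy*
$$a_ib_i=\frac1{|B|},\qquad\sum_{i\in S\cap B}a_i\le1,\qquad\sum_{i\in T\cap B}b_i\le1.$$
*Consequently, for $L>1$, at most $|B|/L$ leaves of $S\cap B$ have $b_i\le1/L$, and at most $L$ leaves of $T\cap B$ have $b_i>1/L$. The same holds with $S,T$ and $a,b$ exchanged.*

*Proof:* See Appendix.

Suppose we audit the leaves with $b_i\le1/L$ in Max's apparently optimal strategy. There are few of them. An overestimate of the value must then come from one of at most $L$ leaves in Min's truly optimal strategy.

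Doing this at every node would be too costly in a deep tree. We do it for a family of trees, called views, that covers each leaf only a few times.

**Views.** At each internal node, call the child with more leaves *heavy*, breaking ties arbitrarily. Call the other child the node's *side*. The edges to heavy children partition the nodes into *heavy paths*, each ending in a leaf. A root-to-leaf path passes to a side at most $\log_2K$ times.

The list of internal nodes of a heavy path is a *block*. Every block with at least two nodes is split into two consecutive halves, which are again blocks. A node lies in at most $\lambda$ blocks, and any interval of the list is a union of at most $2\lambda$ blocks.

The *views* are the following trees, in this order.

1. The single leaves.
2. Two views for each block $Q$. The view $Q^+$ has a Max root whose children are the sides of the Max nodes in $Q$. The view $Q^-$ has a Min root whose children are the sides of the Min nodes in $Q$. Empty views are omitted. Heavy paths with deeper tops come first, and shorter blocks come first within a path.
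3. The whole tree.

Each leaf belongs to at most $\lambda^2$ views. A block view is *exposed* in round $s$ if all nodes of its block are alive in that round. The other views are always exposed.

**Certificates.** Let $u$ be alive in round $s$. Its *chain* $u=u_1,\dots,u_m$ follows the heavy path down to the first node that is a leaf or is not alive. We call $u_m$ the *end*. Let $c_k$ be the side of $u_k$ for $k<m$, and let $c_m=u_m$.

The *Max exits* are $m$ and the indices $k<m$ of Max nodes. The *Min exits* are $m$ and the indices $k<m$ of Min nodes. Put
$$\alpha(l,k)=\max\{x^s_{c_h}:l\le h<k,\ u_h\text{ Max}\},\qquad \beta(l,k)=\min\{x^s_{c_h}:l\le h<k,\ u_h\text{ Min}\},$$
with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. Considering where each player first leaves the chain gives
$$x^s_{u_l}=\max_{\text{Max exits }p\ge l}\min\{x^s_{c_p},\beta(l,p)\}=\min_{\text{Min exits }q\ge l}\max\{x^s_{c_q},\alpha(l,q)\}.\tag{1}$$

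The *chosen exits* of $u$ are the first Max exit $p$ with $x^s_{c_p}\ge x^s_u$ and the first Min exit $q$ with $x^s_{c_q}\le x^s_u$. They attain the extrema in (1) for $l=1$, because $\alpha$ and $\beta$ are monotone in their second argument.

Define $S^s(u)$ recursively.

- If $u$ is a leaf, $S^s(u)=\{u\}$.
- If $u$ is internal and alive, $S^s(u)$ is the union of $S^s(c_p)$ and the sets $S^s(c_k)$ for the Min nodes $u_k$ with $k<p$.
- If $u$ is a dead child of an alive node, $S^s(u)=S^t(u)$, where $t$ is its last alive round.

Define $T^s(u)$ dually. For an exposed view $Q^+$, let $S^s(Q^+)=S^s(c)$ for its first child $c$ of largest value, and let $T^s(Q^+)$ be the union of $T^s(c)$ over all its children. Treat $Q^-$ dually.

By (1), persistence and induction, $S^s(F)$ and $T^s(F)$ are optimal for $x^s$ in every exposed view $F$. They can be computed from the entries of alive leaves alone.

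### 5.3 The policy

The policy works in phases. A phase has parameters $N\ge K$ and $\gamma\in(0,1)$, and sets
$$L=20\lambda^4/\gamma,\qquad\eta=L^{-4},\qquad m_s=\lceil8w_s\ln(2/\eta)\rceil.$$

Each entry $(i,s)$ has a *reference*, which is the mean of $\lambda m_s$ samples of leaf $i$. It also has a sequence of *trials*, each the mean of $m_s$ samples. All these use separate samples, drawn only when needed. Let $z_{i,s}$ be the first trial within $\rho_s/2$ of the reference.

To *audit* an entry is to compute $z_{i,s}$. The entry is *faulty* if its first trial is rejected. We use an accepted trial in place of the reference because this makes $z$ independent of the faults, given the references.

The phase forms one set $B_s$ for each round it reaches. Its *current table* is
$$y_{i,s}=\begin{cases}\text{the first trial of }(i,s)&\text{if }i\in B_s\text{ and }(i,s)\text{ is unaudited},\\ z_{i,s}&\text{otherwise.}\end{cases}$$
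Write $a^{F,j},b^{F,j}$ for the weights of Lemma 2 for the view $F$ and the set $B_j\cap F$.

> **Algorithm 1: one phase.** A *pass* performs Steps 1–4 for $s=1,\dots,\lambda$, using the run on the current table. To *restart* is to begin a new pass, keeping all samples and sets.
>
> 1. If round $s$ is reached for the first time, set $B_s=O_s=A_s$ and draw the first trial of $(i,s)$ for each $i\in B_s$. Otherwise, audit $(i,s)$ for each $i\in A_s\setminus O_s$ and add these leaves to $O_s$.
> 2. Look for a node $v$, a round $j\le s$ and an unaudited entry $(i,j)$ with $i\in B_j\cap v$ and
> $$Lw_j|B_j\cap v|\le w_s|O_s\cap v|.$$
> If there is one, audit it and restart.
> 3. Examine the exposed views $F$ in order. Look for an unaudited entry $(i,j)$, with $j\le s$ and $i\in B_j$, such that
> $$\big(i\in S^s(F)\text{ and }b_i^{F,j}\le1/L\big)\quad\text{or}\quad\big(i\in T^s(F)\text{ and }a_i^{F,j}\le1/L\big).$$
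> As soon as one is found, audit it and restart.
> 4. If the run stops after round $s$, return its recommendation.
>
> The phase *fails* if a pass ends without returning, or if it is about to exceed $10^4N\ln(2/\eta)$ samples.

Step 3 protects the values of the views. Step 2 prevents an old, cheap mistake from keeping an expensive subtree alive. Each restart follows a new audit, so there are at most $K\lambda+1$ passes. Apart from sampling, a phase takes time polynomial in $K$.

**Lemma 3.** *For every $N\ge K$, a phase returns a move that is not $\epsilon$-optimal with probability at most $\gamma$.*

*Proof:* See Appendix.

**Lemma 4.** *If $N\ge H$, a phase fails with probability at most $\gamma$.*

*Proof:* See Appendix.

*Audited Elimination* runs phases $k=1,2,\dots$ on fresh samples, with $N_k=2^kK$ and $\gamma_k=\delta/(4k^2)$, until one returns a move. The two lemmas give our main result.

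**Theorem 5.** *There is a universal constant $c$ with the following property. On every tree and for all leaf distributions on $[0,1]$, Audited Elimination returns an $\epsilon$-optimal move with probability at least $1-\delta$. Its number of samples is at most*
$$c\,H\ln\frac{\ln(2H)}{\delta},$$
*both in expectation and with probability at least $1-\delta$.*

*Proof:* By Lemma 3, the probability of a wrong answer is at most $\sum_k\gamma_k\le\delta$. Phase $k$ has a budget of $n_k=O(2^kK\ln(\lambda k/\delta))$ samples.

Let $k^*$ be the first index with $N_{k^*}\ge H$. Then $N_{k^*}\le2H$, and both $k^*$ and $\lambda$ are $O(\ln(2H))$. So the first $k^*$ phases together obey the stated bound. By Lemma 4, phase $k^*+1$ is reached with probability at most $\delta$, and phase $k^*+h$ with probability at most $8^{-h}$. Finally, $\sum_{h\ge1}8^{-h}n_{k^*+h}=O(H\ln(\lambda k^*/\delta))$. ∎

To compare with earlier bounds, note that the leaves with $\Delta_i^{-2}\ge H/(2K)$ carry at least half of $H$. The bound is therefore at most a constant times
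$$\sum_i\Delta_i^{-2}\Big(\ln\frac1\delta+\ln\ln(2K)+\ln\ln\frac3{\Delta_i}\Big).$$
This is the bound of Kaufmann and Koolen with $\ln K$ replaced by $\ln\ln(2K)$.

## 6. Estimating the Value of the Game

The same policy estimates $V$. For $\epsilon>0$, let $H_0$ be defined as $H$ with $\Delta_*$ replaced by zero. Stop a run only when $10\rho_s\le\epsilon$, and return $x^s_r$.

**Theorem 6.** *The modified policy estimates $V$ within $\epsilon$ with probability at least $1-\delta$. It obeys the sample bounds of Theorem 5 with $H_0$ in place of $H$.*

*Proof:* The proof of Lemma 1 applies with $\Delta_*=0$. On the event $G$ of Appendix A.4, every pass computes the same root values at Step 4 as the run on $z$. The rest of the proofs of Lemmas 3 and 4 and Theorem 5 is unchanged. ∎

## 7. The Examples Revisited

**Move selection.** For $K=b^d$, the earlier bounds multiply $H$ by at least $d\ln b$. For $\epsilon>0$, Theorem 5 replaces this factor by $O(\ln(d\ln b+\ln(2/\epsilon)))$. The overhead is logarithmic in the search depth.

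**Robust selection.** With $m$ designs, $m$ scenarios, and fixed $\epsilon>0$ and $\delta$, the bound falls from $H\ln m$ to $H\ln\ln m$. A design with one clearly bad scenario remains cheap, since all its leaves have large gaps.

**Stopping games.** Here the internal nodes form one heavy path, and the blocks are intervals of dates. Theorem 5 applies with the same constant, although the depth is $K-1$.

## 8. Conclusion and Discussion

We have shown that the $\ln K$ term is not intrinsic to gap-dependent search in game trees. Measured by $H$ and $\delta$, arbitrary trees have the same worst-case rate as bandits.

The result uses a new policy. It does not show that the earlier policies stay correct when their union bound is dropped. Our constants are large. We also do not claim optimality on each instance, since pruning can make a tree much easier than $H$ suggests.

The tree structure is essential. The parity of $n$ bits and its negation are computed by a minimax graph with $O(n)$ nodes on the $2n$ literals. Give true literals Bernoulli mean $2/3$ and false literals mean $1/3$, and let the two outputs be the moves. Then $H=18n$, but computing parity needs $\Omega(n\ln n)$ noisy queries (Feige et al. 1994). So Theorem 5 fails when positions can be shared between lines of play.

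## Appendix

### A.1 Proof of Lemma 1

Write $[V\pm\xi]$ for $[V-\xi,V+\xi]$, and let $J_s=[V\pm12\rho_s]$. We show by induction that $J_s\subseteq I_s$ and that every node $v$ satisfies
$$|\mathrm{clip}(x^s_v,J_s)-\mathrm{clip}(\mu_v,J_s)|\le\rho_s.\tag{2}$$
It suffices to check (2) at the leaves, since clipping commutes with min and max, and both are 1-Lipschitz in the sup norm. The case $s=1$ is immediate.

Assume the claim through round $s$. For $t\le s$, (2) gives $|x^t_r-V|\le\rho_t$, and hence
$$[V\pm7\rho_t]\subseteq I_{t+1}\subseteq[V\pm9\rho_t].\tag{3}$$
Thus $J_{s+1}=[V\pm6\rho_s]\subseteq I_{s+1}$. It follows that (2) holds in round $s+1$ for every leaf updated in that round.

Any other leaf was last updated in a round $t\le s$ and has $x_i^t\notin I_{t+1}$. By symmetry, suppose $x_i^t>V+7\rho_t$. Since $V\in I_t$, we have $z_{i,t}\ge x_i^t$, so $\mu_i>V+6\rho_t$. Both $x_i^{s+1}=x^t_i$ and $\mu_i$ therefore clip to the top of $J_{s+1}$. This completes the induction.

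By (2) and (3), a best move is always alive, because it and its ancestors have true value $V$. Also, every node alive in round $s+1$ has $|\mu_v-V|\le10\rho_s$. So either stopping condition yields an $\epsilon$-optimal move.

If the run does not stop after round $s$, then $\epsilon<10\rho_s$ and two moves are alive, so $\Delta_*\le10\rho_s$. Hence every $i\in A_{s+1}$ has $\Delta_i\le10\rho_s=20\rho_{s+1}$. This set is nonempty, since an alive internal node has an alive child.

When $N\ge H$, all gaps are at least $N^{-1/2}>10\rho_\lambda$, so $\sigma\le\lambda$. Round 1 has weight $4N$. The later rounds charge leaf $i$ at most $\frac43\cdot400\,\Delta_i^{-2}$. The total is at most $538N$. ∎

### A.2 Proof of Lemma 2

Let $n_v=|B\cap v|$. For $i\in B$, consider the edges $(v,c)$ on the path from the root of $F$ to $i$. Let $a_i$ be the product of $n_c/n_v$ over those with $v$ a Min node, and let $b_i$ be the product over the others. Then $a_ib_i$ telescopes to $1/|B|$.

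Let Max follow $S$, and let Min move from $v$ to $c$ with probability $n_c/n_v$, halting if $n_v=0$. The play ends at $i\in S\cap B$ with probability $a_i$. So these numbers sum to at most one. The bound for $T$ is symmetric.

The counting statements follow, since $b_i\le1/L$ means $a_i\ge L/|B|$. ∎

### A.3 Two lemmas on stability

These lemmas are deterministic. They show that a few views determine how a run treats any given node. For tables $y$ and $z$, say that a view $F$ *agrees in round $t$* if $x^t_F(y)=x^t_F(z)$, or if $F$ is not exposed in round $t$ under $y$.

**Lemma 7.** *For each table $z$ and node $u$, there is a set $W(u)$ of at most $40\lambda^2$ views with the property below. It consists of the last leaf of the heavy path of $u$ and of views of blocks of that path lying at or below $u$.*

*Suppose $y$ and $z$ have the same windows $I_1,\dots,I_s$, the node $u$ is alive in round $s$ under both, and the views in $W(u)$ agree in all rounds up to $s$. Then:*

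*(a) The value $x_u^t$ is the same under both tables for $t\le s$.*

*(b) For $t\le s$, the recursions for $S^t(u)$ and $T^t(u)$ make the same choices along the heavy path of $u$. That is, they call the same sides in the same rounds, and include its last leaf under both tables or neither.*

*(c) If $I_{s+1}$ is also the same and $u$ is alive in round $s+1$ under both tables, its chain in that round is the same.*

*Proof.* **1. Choosing the views.** Use the run on $z$. For each round $t$ in which $u$ is alive, let $e_t$ be the end of its chain. In round $t\le\lambda$, *mark* $u$. If $u$ is alive in round $t+1$, also mark $e_{t+1}$ and, unless $e_{t+1}=u$, its parent. These nodes lie on the round-$t$ chain $u_1,\dots,u_m$.

Take each marked $u_l$ with $l<m$, and let $p,q$ be its chosen exits, indexed along this chain. Decompose the intervals $[1,l)$, $[l,p)$ and $[l,q)$ into blocks. Add the singleton blocks at $p$ and $q$ when these indices are less than $m$. Put both views of every such block in $W(u)$, together with the last leaf. The number of views is at most $\lambda\cdot3\cdot2(6\lambda+2)+1\le40\lambda^2$.

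**2. Values and exits.** We prove by induction on $t\le s$ that the round-$t$ chain and the value $x^t_{e_t}$ are the same under both tables. In round 1, the end is the last leaf, whose view agrees.

Assume this for $t$. The blocks chosen for round $t$ are then exposed under $y$, so their views have equal values. For a marked $u_l$ with $l<m$, formula (1) under $y$ gives
$$\min\{x^t_{c_p},\beta(l,p)\}\le x^t_{u_l}(y)\le\max\{x^t_{c_q},\alpha(l,q)\}.$$
Both bounds equal $x^t_{u_l}(z)$. The inequalities $\alpha(l,p)<x^t_{u_l}\le x^t_{c_p}$ identify $p$, and they now hold under both tables. The same argument applies to $q$. So all marked nodes have the same values and chosen exits.

**3. The next chain.** Suppose $I_{t+1}$ is the same and $u$ is alive in round $t+1$ under both tables. Write $e_{t+1}=u_l$. If $l=1$, then $u$ is a leaf and the chain is unchanged.

Otherwise, the $x^t$-values of $u_1,\dots,u_{l-1}$ lie in $I_{t+1}$ under $z$. Therefore
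$$x^t_{u_{l-1}}\in I_{t+1},\qquad\alpha(1,l-1)\le\max I_{t+1},\qquad\beta(1,l-1)\ge\min I_{t+1}.$$
These three quantities are the same under $y$. Moving up the chain, we conclude that $u_1,\dots,u_{l-1}$ have values in $I_{t+1}$ under $y$ too. The node $u_l$ is either a leaf or has a value outside $I_{t+1}$ under both tables. So the next chain is the same.

If $t+1\le s$, its end has the same value in round $t+1$. For a leaf this follows from agreement of the leaf view, and otherwise from persistence. This completes the induction and proves (a) and (c).

**4. Certificates.** The only nodes of the heavy path called by the recursions are $u$ and ends of its chains. A dead internal end is expanded in its last alive round $t'$. The chains determine $t'$, and this node equals $e_{t'+1}$, so it is marked in round $t'$. Its exits are therefore the same under both tables. This proves (b). ∎

Let $W^*(u)$ be the union of the sets $W(c)$ over the tops $c$ of the heavy paths that meet the path from $r$ to $u$. It contains at most $40\lambda^3$ views.

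**Lemma 8.** *Suppose $y$ and $z$ have the same windows $I_1,\dots,I_{s+1}$, and the views in $W^*(u)$ agree in all rounds up to $s$. Then in every round up to $s+1$, the same nodes of these heavy paths are alive under both tables.*

*Proof.* We use induction on the round, and within a round we go from the root downward. A top $c$ is alive in round $t+1$ exactly when it is alive in round $t$, its parent (if any) is alive in round $t+1$, and $x^t_c\in I_{t+1}$. By induction and Lemma 7(a), this holds under both tables or neither.

If $c$ is dead, so is its whole heavy path. Otherwise Lemma 7(c) gives the same chain, and hence the same alive internal nodes. The last leaf is alive exactly when it ends that chain and its $x^t$-value lies in $I_{t+1}$. Its view agrees, so this is also the same under both tables. ∎

### A.4 Proof of Lemma 3

We analyse the phase without its sample limit, which can only turn an answer into a failure.

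**1. The audited table.** Hoeffding's inequality (Hoeffding 1963) says that the mean of $m$ independent samples in $[0,1]$ deviates from its expectation by more than $\xi$ with probability at most $2e^{-2m\xi^2}$. So a trial is farther than $\rho_s/4$ from $\mu_i$ with probability at most $\eta$. A reference is that far with probability at most $\eta^\lambda$.

Since $K\lambda\eta^\lambda\le\eta$, all references are within $\rho_s/4$ except with probability $\eta$. We condition on such references. Each trial is then accepted with probability at least $1-\eta$, and $z$ satisfies the hypothesis of Lemma 1.

We also condition on $z$. In an i.i.d. sequence, the index of the first accepted term is independent of that term's value. Let $\mathcal F_j$ be generated by the trials of rounds before $j$. Different entries are independent, so each entry of round $j$ is faulty with probability at most $\eta$ given $\mathcal F_j$.

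The set $B_j$ is formed before any entry of round $j$ or later is touched. Hence it is $\mathcal F_j$-measurable. We take $B_j=O_j=\emptyset$ if round $j$ is never reached.

**2. Critical entries.** For each view $F$ and round $t$, fix strategies $S^*_{F,t}$ and $T^*_{F,t}$ that are optimal for $x^t(z)$. An entry $(i,j)$ with $i\in B_j$ is *critical* for $F$ if, for some $t$,
$$\big(i\in T^*_{F,t}\text{ and }b^{F,j}_i>1/L\big)\quad\text{or}\quad\big(i\in S^*_{F,t}\text{ and }a^{F,j}_i>1/L\big).$$
By Lemma 2, there are at most $2\lambda L$ critical entries in round $j$, and they are determined by $\mathcal F_j$. Call $F$ *$j$-bad* if one of them is faulty, and *bad* if it is $j$-bad for some $j$. Then
$$P(F\text{ is }j\text{-bad}\mid\mathcal F_j)\le2\lambda L\eta,\qquad P(F\text{ is bad})\le2\lambda^2L\eta.\tag{4}$$

**3. Only critical faults matter.** Within a pass, the table entries of a round do not change after its Step 1, because any change causes a restart. We claim the following.

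> **Agreement.** Suppose $y$ and $z$ have the same windows $I_1,\dots,I_t$, and the current pass has gone past $F$ in Step 3 of round $t$. Then $F$ agrees in round $t$, unless some entry of a round $j\le t$ is critical for $F$, faulty and unaudited.

Suppose $F$ is exposed and $x^t_F(y)>x^t_F(z)$. Let $i$ be the leaf shared by the current $S^t(F)$ and $T^*_{F,t}$. Then
$$x_i^t(y)\ge x^t_F(y)>x^t_F(z)\ge x^t_i(z).$$
The windows are the same, so $y_{i,j}\ne z_{i,j}$ for some $j\le t$. This entry has $i\in B_j$ and is faulty and unaudited. Step 3 did not select it, so $b_i^{F,j}>1/L$. Thus it is critical. The opposite inequality is symmetric.

Let $G_s$ be the event that the whole tree is not $j$-bad for any $j<s$. It is $\mathcal F_s$-measurable. Apply Agreement to the whole tree, round by round. On $G_s$, every pass that completes Step 3 of round $s-1$ has the same windows $I_1,\dots,I_s$ as $z$.

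**4. The recommendation.** For each $s\le\lambda$, take the leftmost move alive in round $s+1$ under $z$. Collect the nodes on its path and their siblings. This gives at most $2\lambda^2$ nodes $u$ in total.

Let $G$ be the event that neither the whole tree nor any view in their sets $W^*(u)$ is bad. By (4),
$$P(G^c)\le81\lambda^5\cdot2\lambda^2L\eta\le\gamma/10.$$

On $G$, consider Step 4 of round $s$. By Agreement and Lemma 8, the same collected nodes are alive in round $s+1$ under $y$ and $z$. An alive node above the moves always has an alive move below it. So the collected nodes determine the leftmost alive move and whether it is the only one.

Every pass therefore makes the same stopping decision and recommendation as the run on $z$. By Lemma 1, the probability of a wrong answer is at most $\eta+\gamma/10\le\gamma$. ∎

### A.5 Proof of Lemma 4

We keep the conditioning and notation of Appendix A.4. Let $A_s^*$ be the alive sets under $z$, and let $\sigma$ be the stopping round of that run. By Lemma 1,
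$$C:=\sum_{s\le\sigma}w_s|A_s^*|\le538N.$$
On $G$, no pass goes beyond round $\sigma$, and the unlimited phase returns a move. It remains to count its samples.

Unless a moment is specified, $O_s$ denotes the final set. Let $X_s=w_s|O_s\setminus A_s^*|$ and $X=\sum_{s\le\sigma}X_s$. Let $Y$ be the total weight of the audited entries.

**1. Bounding $X$.** Let $D_s$ be the set of dead children of alive nodes in round $s$ under $z$. Their subtrees partition the leaves outside $A_s^*$.

Work on $G_s$, and take $v\in D_s$ with $O_s\cap v\neq\emptyset$. Consider the last moment at which Step 1 adds a leaf of $v$ to $O_s$. Then $v$ is alive in round $s$ under $y$. If $t<s$ is its last alive round under $z$, we have $x_v^t(y)\in I_{t+1}$ and $x_v^t(z)\notin I_{t+1}$.

By Lemma 7(a) and Agreement, some view in $W(v)$ has a critical, faulty, unaudited entry $(i,j)$ with $j\le t$. Here $i\in B_j\cap v$. Step 2 of round $s-1$ did not select this entry, so at this moment
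$$w_{s-1}|O_{s-1}\cap v|<Lw_j|B_j\cap v|.$$
We always have $O_s\subseteq O_{s-1}$, and $w_s=4w_{s-1}$. Hence on $G_s$,
$$X_s\le4L\sum_{j<s}\sum_{v\in D_s}w_j|B_j\cap v|\;\mathbf 1\{W(v)\text{ contains a }j\text{-bad view}\}.$$

Put $o_s=E[w_s|O_s|\mathbf 1_{G_s}]$ and $o=\sum_{s\le\sigma}o_s$. In the $j$th term, bound $\mathbf 1_{G_s}$ by $\mathbf 1_{G_j}$ and condition on $\mathcal F_j$. By (4) and $B_j\subseteq O_j$,
$$E[X_s\mathbf 1_{G_s}]\le4L\cdot40\lambda^2\cdot2\lambda L\eta\sum_{j<s}o_j\le\frac{320\lambda^3}{L^2}\,o\qquad(s\le\sigma).$$
Summing gives $o\le C+320\lambda^4o/L^2\le C+o/2$. Since $G\subseteq G_s$,
$$E\Big[\mathbf 1_G\sum_sw_s|O_s|\Big]\le2C,\qquad E[X\mathbf 1_G]\le\frac{640\lambda^4}{L^2}\,C.\tag{5}$$

**2. Audits in Step 2.** Fix $j\le s$. The entries audited for this pair lie under nodes $v$ with $Lw_j|B_j\cap v|\le w_s|O_s\cap v|$. The highest such nodes have disjoint subtrees, so these entries have weight at most $w_s|O_s|/L$. Sum over $j$ and $s$ and use (5). The expected weight on $G$ is at most $2\lambda C/L$.

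**3. Unsafe leaves.** Call a leaf $i$ *safe* if none of the following views is bad:

- the views in $W^*(i)$;
- the views of both halves of each block that contains a node whose side contains $i$.

These are at most $40\lambda^3+4\lambda^2\le41\lambda^3$ views, and they depend only on $z$. By (4), the entries $(i,j)$ with $j\le\sigma$, $i\in A_j^*$ and $i$ unsafe have expected weight at most $82\lambda^5C/L^3$.

Every audited entry has $i\in O_j$. So on $G$, the audited entries with $i\notin A_j^*$ have weight at most $X$.

**4. Safe leaves.** Work on $G$, and let $i$ be safe. By Agreement and Lemma 8, whenever a pass reaches round $s$, the heavy paths above $i$ have the same alive nodes under $y$ and $z$ in all rounds up to $s$. Thus $i\in A_s$ at every visit to round $s$ or at none. So Step 1 never audits an entry of $i$.

Suppose Step 3 audits $(i,j)$ for the view $F$ in round $s$. This is not a leaf view, since the weights of a leaf view equal one. By the previous paragraph, $F$ is also exposed under $z$. By Agreement, every view that is not bad agrees in the earlier rounds, and also in round $s$ if it precedes $F$.

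We claim that membership of $i$ in $S^s(F)$ and in $T^s(F)$ is the same under both tables.

If $F$ is a block view, we first check whether it selects the side $c$ that contains $i$. There is nothing to check if the block is a singleton. Otherwise, halve the block repeatedly toward the parent of $c$. The selection is determined by the views of the discarded halves and of the final singleton. These views are exposed, precede $F$ and are not bad, so their values are the same under both tables.

Next, apply Lemma 7(b) to the tops of the successive heavy paths from $c$ down to $i$. If $F$ is the whole tree, start from the root. Each top is alive in the same rounds up to $s$ under both tables. The views in its set $W$ precede $F$ and are not bad. So the two recursions make the same choices on the way to $i$, which proves the claim.

For fixed $F$, $s$ and $j$, all safe leaves audited in Step 3, over all passes, therefore meet its condition for the two fixed certificates under $z$. By Lemma 2, there are at most $2|B_j\cap F|/L$ of them. A leaf lies in at most $\lambda^2$ views, and there are at most $\lambda$ choices of $s$. By (5), the expected weight of these audits on $G$ is at most $4\lambda^3C/L$.

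**5. The sample count.** Adding the bounds and using $L\ge1280\lambda$ gives
$$E[(X+Y)\mathbf 1_G]\le\Big(\frac{1280\lambda^4}{L^2}+\frac{2\lambda}{L}+\frac{82\lambda^5}{L^3}+\frac{4\lambda^3}{L}\Big)C\le\frac{7\lambda^3}{L}\,C.$$
By Markov's inequality,
$$P\big(G\text{ and }2\lambda(X+Y)>C\big)\le14\lambda^4/L=0.7\gamma.$$

Except with probability $K\lambda\eta^\lambda\le\eta$, no entry needs more than $\lambda$ trials. An audit in round $s$ then uses at most $2\lambda m_s$ samples. Also $m_s\le9w_s\ln(2/\eta)$. Outside the exceptional events, the phase therefore uses at most
$$9\ln(2/\eta)\,(C+X+2\lambda Y)\le18C\ln(2/\eta)<10^4N\ln(2/\eta)$$
samples and returns a move. The exceptional events, including inaccurate references and $G^c$, have total probability at most $2\eta+0.1\gamma+0.7\gamma\le\gamma$. ∎
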